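# Experimental Design for Approximate Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal effect on an outcome cannot be computed from observational data, the cheapest way to identify it is one experiment that hits every hedge. Cheaper experiments fail, however many of them are combined. In this work, we ask by how much they fail. We measure a collection of experiments by the worst-case width of the interval to which it confines the effect, under an overlap condition on the treatments. For one treatment, we bound this width from both sides in terms of two fractional hitting parameters, which coincide on a broad class of graphs. It follows that tolerating a small constant error lowers the required cost per experiment by at most a logarithmic factor, and that this factor is attained. For two treatments, the savings can be far larger. We give graphs in which exact identification requires intervening on $m$ variables at once, whereas $\Theta(\sqrt{m\log(1/\varepsilon)})$ simultaneous interventions are necessary and sufficient for width $\varepsilon$.

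## 1 Introduction

Many treatments of interest in medicine and the social sciences cannot be assigned by the investigator. Their effects have to be learned from observations and from experiments on other variables. Given the causal graph, it is well understood when this can be done exactly. Shpitser and Pearl (2006) showed that the obstructions are certain subgraphs, called hedges. Bareinboim and Pearl (2012), Lee et al. (2019) and Kivva et al. (2022) extended the theory to surrogate experiments.

Akbari et al. (2022) attached costs to the variables and asked for the cheapest collection of experiments that identifies a given effect. For a query consisting of one c-component, they showed that a single experiment is always optimal, namely a minimum-cost hitting set of the hedges. Elahi et al. (2024) gave faster algorithms for finding it. These results leave open what an investigator can learn when that experiment is out of reach but smaller ones are not. The completeness theorems say that two models will fit all the smaller experiments and disagree on the effect. They do not say how large the disagreement can be.

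Non-identifiable effects are also the subject of partial identification (Manski, 1990; Balke and Pearl, 1997). Li et al. (2026) introduced the term $\varepsilon$-identifiability and gave conditions for it in terms of the distribution. They named graphical conditions as a direction for further work. Jiang et al. (2023) obtained narrow bounds when the confounder has small entropy. The closest work to ours is that of Maringgele and Etesami (2026), who select experiments under a cost constraint in order to tighten the bounds on a query. Our aim is different: we seek rates that hold uniformly over models, and we compare the resulting costs with the cost of exact identification.

In this work, we study how much cheaper the individual experiments can become when an error $\varepsilon$ is tolerated. We consider the effect on one outcome of its parents, which we call the treatments. Neither the functional forms nor the strength of the confounding are restricted. Our contributions are as follows.

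- For one treatment, we prove upper and lower bounds on the worst-case width left by any collection of experiments in any graph. They agree within a factor of 18 whenever each variable confounded with the outcome is also confounded with the treatment.
- We deduce that with one treatment, the largest possible saving is a factor $\Theta(\log m)$, where $m$ is the number of confounders of the outcome. On graphs that encode hitting set instances, the cost is governed by the linear programming relaxation instead of the integer optimum.
- For several treatments, we give a graphical condition under which an identifying experiment on $m$ variables can be replaced by experiments on $O(\sqrt m)$ variables. We show that this occurs, and is tight, already with two treatments.

## 2 Terminology & Problem Description

We follow the notation of Akbari et al. (2022). Let $\mathcal G$ be a semi-Markovian graph on $V$, and let $\mathcal G_{[W]}$ be the subgraph induced by $W$. The parents of $v$ are $\mathbf{pa}(v)$, and its neighbours via bidirected edges are $\mathbf{biD}(v)$. A graph is a *c-component* if its bidirected edges connect it.

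A *model* is a structural causal model compatible with $\mathcal G$ in which the observed variables have finite domains and $P(V)>0$. Its exogenous variables are independent. There is a private one for each vertex and a shared one for each bidirected edge. We write $Q[W]=P(W\mid do(V\setminus W))$.

Fix a binary outcome $s$, and call $X=\mathbf{pa}(s)$ the *treatments*. Label the value of interest of each treatment by 1. The target is
$$\theta=P(s=1\mid do(X=\mathbf 1)),$$
which is an entry of $Q[\{s\}]$. An *experiment* is a set $A\subseteq V\setminus\{s\}$, and it reveals $Q[V\setminus A]$.

A set $F\supsetneq\{s\}$ is a *hedge* if $\mathcal G_{[F]}$ is a c-component in which every vertex is an ancestor of $s$. The experiment $A$ identifies $Q[\{s\}]$ if and only if it meets every hedge. A collection of experiments does so if and only if one of its members does (Kivva et al., 2022; Akbari et al., 2022).

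Let $H(A)$ be the union of $\{s\}$ and all hedges disjoint from $A$. This is the *hedge hull* left by $A$. It is either $\{s\}$ or a hedge. It is reached from $V\setminus A$ by repeatedly passing to the c-component of $s$ and to the ancestors of $s$ (Akbari et al., 2022, Algorithm 1). Each such step from $W$ to $W'$ allows $Q[W']$ to be computed from $Q[W]$ (Tian and Pearl, 2002). Hence $Q[V\setminus A]$ determines $Q[H(A)]$.

### 2.1 Problem Description

We fix $0<\delta\le 1/4$ and restrict attention to models in which the treatment value of interest is not too rare.

**Assumption 1 (Overlap).** For every experiment $A$ and every value $a$ that sets the treatments in $A$ (if any) to 1, we have $P(X=\mathbf 1\mid do(A=a))\ge\delta$.

Observation is free, so every collection $\mathbf A$ of experiments is taken to contain $\emptyset$.

**Definition 1 (Width).** The width $\omega(\mathbf A)$ is the supremum of $|\theta(M)-\theta(M')|$ over all pairs of models that satisfy Assumption 1 and agree on $Q[V\setminus A]$ for every $A\in\mathbf A$.

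Thus $\omega(\mathbf A)\le\varepsilon$ if and only if some function of the revealed distributions is always within $\varepsilon/2$ of $\theta$. The domains of the variables are not fixed in advance.

Each variable has a cost $\mathbf C(v)\in[0,\infty]$, and $\mathbf C(A)=\sum_{v\in A}\mathbf C(v)$. Let $C^*$ be the minimum cost of an identifying experiment. Let $\mathbf A_k$ be the collection of all experiments of cost at most $k$. We study
$$C_\varepsilon=\min\{k:\ \omega(\mathbf A_k)\le\varepsilon\}.$$
This is the most that has to be spent on any one subject. With unit costs, it is the number of variables that must be controlled simultaneously. Clearly $C_\varepsilon\le C^*$. Section 5 treats the case in which the costs of different experiments are added.

## 3 Single-treatment Identification

Throughout this section, $\mathbf{pa}(s)=\{x\}$ and $m=|\mathbf{biD}(s)|\ge1$. The rest of the graph is arbitrary. All proofs are in Appendix A.

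### 3.1 Fractional Hitting Set Formulation

An identifying experiment removes every vertex of $\mathbf{biD}(s)$ from the hedge hull. We relax this by asking that a *random* experiment remove each of them with high probability.

**Definition 2.** Let $D(A)$ be the maximal c-component of $\mathcal G_{[H(A)\setminus\{s\}]}$ that contains $x$, with $D(A)=\emptyset$ if $H(A)=\{s\}$. Put
$$N^+(A)=\mathbf{biD}(s)\cap H(A),\qquad N^-(A)=\mathbf{biD}(s)\cap D(A),$$
$$\rho^\pm(\mathbf A)=\min_\pi\ \max_{b\in\mathbf{biD}(s)}\ \Pr_{A\sim\pi}\big(b\in N^\pm(A)\big),$$
where $\pi$ ranges over the probability distributions on $\mathbf A$.

We always have $\rho^-\le\rho^+$. Equality holds when no hull falls apart after $s$ is deleted, for instance when $\mathbf{biD}(s)\subseteq\mathbf{biD}(x)\cup\{x\}$.

**Theorem 3.** For every collection $\mathbf A$,
$$\frac1{18}\min\Big\{1,\sqrt{\rho^-(\mathbf A)/\delta}\Big\}\ \le\ \omega(\mathbf A)\ \le\ \min\Big\{1,\sqrt{\rho^+(\mathbf A)/\delta}\Big\}.$$

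As an example, let $b_j\to x$ and $s\leftrightarrow b_j\leftrightarrow x$ for $1\le j\le m$. Suppose each $b_j$ has cost 1 and $x$ has infinite cost. Then $C^*=m$. For $k<m$ we have $\rho^\pm(\mathbf A_k)=1-k/m$, so for fixed $\delta$ the width is of order $\sqrt{1-k/m}$.

The upper bound holds because the outcome cannot be strongly correlated with each of many independent confounders. This is the variance drop inequality (Hoeffding, 1948; Madiman and Barron, 2007). The lower bound rests on the following lemma. It says that the treatment can secretly select subjects according to the confounders shared by $s$ and $N^-(A)$, without being told which experiment is running.

**Lemma 4.** Let $\zeta_1,\dots,\zeta_n$ be independent non-constant bits, each assigned an *owner* in $\mathbf{biD}(s)$. Let $\varphi:\{0,1\}^n\to[0,1]$ and $\theta'\in[0,1]$. Suppose that for each $A\in\mathbf A$ there are a non-empty set $I_A$ of bits with owners in $N^-(A)$ and a set $Z_A\subseteq\{0,1\}^{I_A}$ such that
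$$\Pr(\zeta_{I_A}\in Z_A)>\delta\qquad\text{and}\qquad \mathbb E[\varphi(\zeta)\mid\zeta_{I_A}=z]=\theta'\quad\text{for all }z\in Z_A.$$
Then $\omega(\mathbf A)\ge|\theta'-\mathbb E\varphi(\zeta)|$.

The proof passes masked sums along hedges, as in the parity models of Shpitser and Pearl (2006). It encodes a conjunction as a sum that is either zero or uniform, a standard device in private computation (see Halevi et al., 2023). The difficulty is to obtain positivity, overlap and exact agreement in all experiments at once, without losing any of the gap between the two effects.

### 3.2 Properties of $C_\varepsilon$

If a random experiment removes each confounder with high probability, then the union of a few such experiments removes them all. Together with Theorem 3, this limits the savings in every graph.

**Theorem 5.** For every cost function and every $0<\varepsilon<1/18$,
$$C^*\le\Big(1+\frac{\ln m}{\ln\big(1/(324\,\delta\varepsilon^2)\big)}\Big)\,C_\varepsilon .$$

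Akbari et al. (2022) proved that $C^*$ is logarithmically hard to approximate by encoding hitting set instances. With a variant of their encoding, approximate identification costs only about as much as the linear programming relaxation.

**Proposition 6.** Let $S_1,\dots,S_m$ be non-empty sets with hitting number $\tau$ and fractional hitting number $\tau^*$. There is a single-treatment instance with $O(\sum_i|S_i|)$ vertices, $|\mathbf{biD}(s)|=m$ and costs in $\{1,\infty\}$ such that $C^*=\tau$ and, for all $0<\varepsilon<1/18$,
$$\tfrac34\,\tau^*\le C_\varepsilon\le\Big\lceil\tau^*\ln\frac1{\delta\varepsilon^2}\Big\rceil .$$

**Corollary 7.** For every $m=2^\ell-1$ there is an instance with $O(m^2)$ vertices and $|\mathbf{biD}(s)|=m$ in which $C^*=\ell$ and $C_\varepsilon\le\lceil\log_2(1/(\delta\varepsilon^2))\rceil$ for all $0<\varepsilon<1/18$.

Theorem 5 therefore has the right order in both $m$ and $\varepsilon$.

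## 4 General Treatment Sets

The logarithmic limit holds because a single treatment can find out which hedges are intact and use one of them. With two treatments, the evidence of an intervention may be split between them, so that neither can detect it alone. The data then vary smoothly with the experiment, and one can extrapolate from small experiments to a large one.

For $W,B\subseteq V$, let $\mathrm{src}(W\mid B)$ be the set of exogenous variables with a directed path to $W$ that avoids $B$. We write $\mathrm{src}(W)$ when $B=\emptyset$.

**Definition 8 (Separated cut).** Let $B\subseteq V\setminus(X\cup\{s\})$, and let $X'$ be the set of treatments that are descendants of $B$. We call $B$ a *separated cut* if the following hold.

1. The sets $\mathrm{src}(b)$ for $b\in B$ and the set $\mathrm{src}(X'\mid B)$ are pairwise disjoint.
2. There is a set $W\subseteq V\setminus(B\cup X\cup\{s\})$ of non-descendants of $B$ such that $\mathrm{src}(X\mid B\cup W)$ contains no member of $\mathrm{src}(W)$ and no exogenous parent of $s$.

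The first condition says that the members of $B$ are not confounded with each other or with the treatments they influence. The second says that after intervening on $B$, it suffices to adjust for $W$.

Let $\eta_k(m)$ be the smallest uniform error with which a real polynomial of degree at most $k$ approximates the OR function on $\{0,1\}^m$. This quantity is central to approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). Buhrman et al. (1999) proved that
$$\min\{k:\eta_k(m)\le\varepsilon\}=\Theta\big(\sqrt{m\log(1/\varepsilon)}\big)\qquad\text{for }2^{-m}\le\varepsilon\le1/3;\tag{1}$$
see also de Wolf (2008, Theorem 1).

**Theorem 9.** Let $B$ be a separated cut of size $m$. If $\mathbf A$ contains all subsets of $B$ of size at most $k$, then $\omega(\mathbf A)\le2\eta_k(m)/\delta$.

A separated cut can be the only affordable identifying experiment. Let $\mathcal G_m$ have vertices $s,x_1,x_2,w,b_1,\dots,b_m$ and the edges
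$$b_j\to x_1\to s,\qquad w\to x_2\to s,\qquad s\leftrightarrow w\leftrightarrow b_j\leftrightarrow x_2\leftrightarrow x_1\qquad(1\le j\le m).$$
Each $b_j$ has cost 1, and the other vertices have infinite cost.

**Theorem 10.** In $\mathcal G_m$ we have $C^*=m$, and for every integer $0\le k<m$,
$$\tfrac12\,\eta_k(m)\le\omega(\mathbf A_k)\le\tfrac2\delta\,\eta_k(m).$$
Consequently, for fixed $\delta$ and $2^{-m}\le\varepsilon\le1/6$, we have $C_\varepsilon=\Theta\big(\sqrt{m\log(1/\varepsilon)}\big)$.

In particular, experiments of half the required size determine the effect up to $2^{-\Omega(m)}$, although each of them leaves at least $m/2$ hedges intact. The lower bound turns a dual polynomial into two indistinguishable models, in the spirit of Bogdanov et al. (2016).

**Remark.** Akbari et al. (2022) allow an exogenous variable to have more than two children. This only enlarges the class of models, so our lower bounds on $\omega$, and hence Theorem 5, remain valid. The graphs of Proposition 6, Corollary 7 and Theorem 10 have no bidirected triangles, so for them the two conventions coincide.

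## 5 Additive Cost Model

So far we have limited the cost of each experiment. Akbari et al. (2022) mainly charge a collection the sum of the costs of its members. For one treatment, tolerating an error saves nothing in that model.

**Proposition 11.** Let $\mathbf{pa}(s)=\{x\}$. If the union of the members of $\mathbf A$ misses a hedge, then $\omega(\mathbf A)=1-\delta$. This holds in particular when $\sum_{A\in\mathbf A}\mathbf C(A)<C^*$.

Observation alone already guarantees width $1-\delta$. Thus in the worst case, each cheap experiment of Corollary 7 is useless by itself, while together they confine the effect to an interval of length $\varepsilon$.

## 6 Concluding Remarks

We asked how well experiments that are too cheap to identify an effect can approximate it. For exact identification of $Q[\{s\}]$, a collection is no better than its best member. For approximate identification it can be much better. The largest saving is logarithmic for one treatment and at least quadratic for two.

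Our results concern one outcome and exact knowledge of the experimental distributions. We make no claim about sample complexity, and the extrapolation in Theorem 9 may amplify sampling noise. The lower bounds use large domains for the variables other than the treatments and the outcome. We have not determined the order of $\omega$ when $\rho^-$ is much smaller than $\rho^+$, nor whether two treatments can save substantially more than a square root.

## References

- S. Akbari, J. Etesami, N. Kiyavash. Experimental design for causal effect identification. arXiv:2205.02232, 2022.
- A. Balke, J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 1997.
- E. Bareinboim, J. Pearl. Causal inference by surrogate experiments: z-identifiability. *UAI*, 2012.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
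- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- S. Elahi, S. Akbari, J. Etesami, N. Kiyavash, P. Thiran. Fast proxy experiment design for causal effect identification. arXiv:2407.05330, 2024.
- S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. *CRYPTO*, 2023.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- Z. Jiang, L. Wei, M. Kocaoglu. Approximate causal effect identification under weak confounding. arXiv:2306.13242, 2023.
- J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
- Y. Kivva, E. Mokhtarian, J. Etesami, N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- S. Lee, J. Correa, E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
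- A. Li, S. Mueller, X. Shu, J. Pearl. ε-identifiability of causal quantities. *AISTATS*, 2026.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- M. Madiman, A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inf. Theory*, 2007.
- C. Manski. Nonparametric bounds on treatment effects. *Amer. Econ. Rev.*, 1990.
- T. Maringgele, J. Etesami. Optimal experiments for partial causal effect identification. arXiv:2605.06993, 2026.
- I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- J. Tian, J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
- V. Vazirani. *Approximation Algorithms*. Springer, 2001.
- R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. arXiv:0802.1816, 2008.

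## Appendix A. Proofs

The proofs follow the order of the main text. We use the Hoeffding decomposition. A bounded function $f$ of independent variables is a sum $\sum_Tf^T$ of pairwise orthogonal functions, where $f^T$ depends only on the coordinates in $T$. Averaging $f$ over the coordinates in a set $A$ gives $\sum_{T\cap A=\emptyset}f^T$.

### Proof of Theorem 3

*Upper bound.* Let $U_b$ be the exogenous variable on the edge $s\leftrightarrow b$. Let $f(U)$ be the probability that $s=1$ under $do(x=1)$ given $U=(U_b)_b$, so that $\theta=\mathbb Ef$.

For $A\in\mathbf A$, fix a value $v$ of $V\setminus H(A)$, with $x=1$ if $x\notin H(A)$. Define
$$\theta_A=P\big(s=1\mid x=1,\ do(V\setminus H(A)=v)\big).$$
This number is determined by $Q[H(A)]$, and hence by $Q[V\setminus A]$.

Under this intervention, the event $\{x=1\}$ has some probability $p\ge\delta$. It is a function of the exogenous parents of $H(A)\setminus\{s\}$, which include $U_b$ only for $b\in N^+(A)$. With $f_A=\mathbb E[f\mid U_{N^+(A)}]$, the Cauchy–Schwarz inequality gives
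$$(\theta_A-\theta)^2=\frac{\mathbb E\big[(f_A-\theta)\mathbb 1\{x=1\}\big]^2}{p^2}\le\frac{\operatorname{Var}f_A}{\delta}.$$
For an optimal $\pi$ in the definition of $\rho^+$,
$$\mathbb E_\pi\operatorname{Var}f_A=\sum_{T\ne\emptyset}\|f^T\|_2^2\,\Pr_\pi\big(T\subseteq N^+(A)\big)\le\rho^+\operatorname{Var}f\le\rho^+/4 .$$
Thus $\mathbb E_\pi\theta_A$ is within $\frac12\sqrt{\rho^+/\delta}$ of $\theta$ in every model. The bound $\omega\le1$ is trivial.

*Lower bound.* Assume $\rho:=\rho^->0$. By linear programming duality, $\rho$ is rational, and there is a rational probability vector $\alpha$ on $\mathbf{biD}(s)$ with $\alpha(N^-(A))\ge\rho$ for all $A\in\mathbf A$. Choose $n$ so that $r=n\rho$ and all $n\alpha_b$ are integers. Take $n$ independent bits of mean $p=2\delta/r$, and let $b$ own $n\alpha_b$ of them.

Let $I_A$ consist of exactly $r$ bits with owners in $N^-(A)$. Let $Z_A$ be the set of patterns with exactly one 1. Then
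$$\Pr(\zeta_{I_A}\in Z_A)=rp(1-p)^{r-1}>2\delta(1-2\delta)\ge\delta .$$

Let $L_0\sim\mathrm{Bin}(r,p)$ and $L_1\sim\mathrm{Bin}(n-r,p)$ be independent. Let $u$ be a most likely value of $L_1$, and put $\kappa=\Pr(L_1=u)$. Take $\varphi(\zeta)=\mathbb 1\{\sum_i\zeta_i>u\}$ and write $\Phi(l)=\Pr(L_1+l>u)$. The hypothesis of Lemma 4 holds with $\theta'=\Phi(1)$.

We have $\Phi(1)-\Phi(0)=\kappa$, and every increment of $\Phi$ is at most $\kappa$. Hence $\Phi(1)-\Phi(l)\ge\kappa(1-l)$ for all $l\ge0$, and Lemma 4 gives
$$\omega(\mathbf A)\ge\Phi(1)-\mathbb E\Phi(L_0)\ge\kappa(1-2\delta)\ge\kappa/2 .$$

The variance $\sigma^2$ of $L_1$ is at most $np=2\delta/\rho$. By Chebyshev's inequality, $L_1$ has mass at least $3/4$ on a set of at most $4\sigma+1$ integers. Therefore
$$\omega(\mathbf A)\ge\frac{3}{8\big(1+4\sqrt{2\delta/\rho}\big)}\ge\frac1{18}\min\big\{1,\sqrt{\rho/\delta}\big\}.\qquad\blacksquare$$

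### Proof of Lemma 4

Replacing $\varphi$ by $(1-\beta)\varphi+\beta/2$ and letting $\beta\to0$, we may assume $0<\theta'<1$. Write $\mathbf A=\{A_1,\dots,A_J\}$, and abbreviate $I_{A_j},Z_{A_j},D(A_j)$ to $I_j,Z_j,D_j$. We first choose a small $\gamma>0$, with $\gamma<\min\{\theta',1-\theta'\}$, and then a large integer $q$.

**Step 1: Channels.** Since $N^-(A_j)\neq\emptyset$, the set $H(A_j)$ is a hedge. Let $F_j$ be an inclusion-minimal hedge with $D_j\subseteq F_j\subseteq H(A_j)$. For each $v\in F_j\setminus\{s,x\}$, choose a child $\mathrm{ch}_j(v)\in F_j$. As $x$ is the only parent of $s$, iterating $\mathrm{ch}_j$ leads to $x$.

Let $\xi_1,\dots,\xi_J$ be further independent bits with $\Pr(\xi_j=0)=\gamma$, where $\xi_j$ is owned by some vertex of $N^-(A_j)$. Every bit is a coordinate of the exogenous variable shared by $s$ and its owner.

For each $j$ we create the following *channels*:

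- a channel $(j,z)$ for each $z\in Z_j$, which is *on* if $\zeta_{I_j}=z$;
- a channel $(j,*)$, which is *on* if $\xi_j=1$.

Let $c$ be a channel with index $j$. Each $v\in F_j\setminus\{s\}$ has an input $\mu_{c,v}\in\mathbb Z_q$. If a bit owned by $v$ shows that $c$ is off, this input is a fresh private uniform variable. Otherwise it is 0. Thus $\mu_c=\sum_v\mu_{c,v}$ is 0 when $c$ is on, and uniform when $c$ is off.

Each bidirected edge $e$ of $\mathcal G_{[F_j]}$ carries an independent *pad* $K_{c,e}\in\mathbb Z_q$, counted with sign $+$ at one end and $-$ at the other. If $e$ is not incident to $s$, the pad is uniform. If it is, the pad is set to 0 with probability $1-\gamma$ and is drawn uniformly otherwise. Let $\Omega$ be the event that all pads on edges at $s$ vanish. The number of pads does not depend on $q$ or $\gamma$, so $\Pr(\Omega)\to1$ as $\gamma\to0$.

For $v\in F_j\setminus\{s\}$, define
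$$R_{c,v}=\mu_{c,v}+\sum_{e\ni v}\pm K_{c,e},\qquad Y_{c,v}=R_{c,v}+\sum_{u:\ \mathrm{ch}_j(u)=v}Y_{c,u}.$$
For $v\ne x$, the observed value of $v$ is the vector of all its $Y_{c,v}$. The treatment computes $Y_{c,x}$ from its parents and its exogenous variables, but does not display it. Vertices outside all the $F_j$ are independent fair coins.

**Step 2: The two models.** Let $\chi(0)=1$ and $\chi(y)=-1/(q-1)$ for $y\ne0$, so that $\chi$ has mean zero on $\mathbb Z_q$. Put $t_c=\chi(Y_{c,x})$ and $\lambda=1-\gamma^2/(1-\gamma)\in(0,1)$. The treatment is binary, and equals 1 with probability
$$g(t)=\sum_{j=1}^J\lambda t_{j,*}\prod_{i<j}(1-\lambda t_{i,*})\Big[1-\prod_{z\in Z_j}(1-t_{j,z})\Big]+\frac12\prod_{j=1}^J(1-\lambda t_{j,*}).$$
At a 0/1 vector $t$, this is a convex combination of 0, 1 and $1/2$, with positive weight on $1/2$. By continuity, $0<g(t)<1$ for every possible $t$ once $q$ is large.

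If $x=0$, the outcome is a fair coin. If $x=1$, then in $M'$ the outcome equals 1 with probability $\theta'$. In $M$ it equals 1 with probability
$$f=\theta'+(\varphi(\zeta)-\theta')\,\mathbb 1_\Omega\prod_jh(\xi_j),\qquad h(1)=1,\quad h(0)=-\gamma .$$
This is a function of the exogenous parents of $s$. The factor multiplying $\varphi-\theta'$ lies in $[-\gamma,1]$, so $f\in[0,1]$. The models are otherwise identical. We have
$$\theta(M)-\theta(M')=(\mathbb E\varphi-\theta')\Pr(\Omega)(1-\gamma-\gamma^2)^J,$$
which tends to $\mathbb E\varphi-\theta'$ as $\gamma\to0$. It remains to check agreement, overlap and positivity.

**Step 3: The inputs are hidden.** Only vertices of $D_j$ can have non-zero inputs to a channel with index $j$. Each of them has a bidirected path to $x$ inside $D_j$. Shift the pads along this path by plus or minus the input, so as to move the input to $x$. This gives new pads $K'$ with
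$$R_{c,v}=\sum_{e\ni v}\pm K'_{c,e}\quad(v\ne x),\qquad R_{c,x}=\mu_c+\sum_{e\ni x}\pm K'_{c,e}.$$
Only uniform pads were shifted. Hence $K'$ has the same law as $K$ and is independent of all bits and inputs.

Fix any intervention on a set $B\subseteq V\setminus\{x,s\}$. The event $\Omega$ and the values of $V\setminus\{x,s\}$ are functions of $K'$. Moreover $Y_{c,x}=\mu_c+\Delta_c$, where $\Delta_c$ is a function of the pads $K'$ of channel $c$.

Given $\zeta,\xi,K'$, the variables $t_c$ are therefore independent, with means $\mathbb 1\{c\text{ on}\}\chi(\Delta_c)$. Since $g$ is affine in each argument,
$$P(x=1\mid\zeta,\xi,K')=g\big((\mathbb 1\{c\text{ on}\}\,\chi(\Delta_c))_c\big).\tag{2}$$
If $B\cap F_j=\emptyset$, then $Y_{c,x}=\sum_{v\in F_j\setminus\{s\}}R_{c,v}$ for each channel $c$ with index $j$. All pads on edges not incident to $s$ cancel in this sum. So $\Delta_c=0$ on $\Omega$.

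**Step 4: Agreement.** Let $B=A_l$, with arbitrary imposed values. We claim that
$$\mathbb E\big[(f-\theta')\mathbb 1\{x=1\}\mid K'\big]=0.\tag{3}$$
Outside $\Omega$ this is trivial. On $\Omega$, substitute (2) and treat the terms of $g$ separately.

The $j$-th term of the sum, multiplied by $f-\theta'$, is a function of $\xi$ times
$$(\varphi(\zeta)-\theta')\sum_{z\in Z_j}\chi(\Delta_{j,z})\,\mathbb 1\{\zeta_{I_j}=z\}.$$
Here we used that at most one channel $(j,z)$ is on. This expression has mean zero by hypothesis, and $\zeta$ is independent of $\xi$.

For the last term, note that $A_l\cap F_l=\emptyset$, so $\Delta_{l,*}=0$. The expectation of this term, multiplied by $f-\theta'$, thus contains the factor
$$\mathbb E\big[h(\xi_l)(1-\lambda\xi_l)\big]=(1-\gamma)(1-\lambda)-\gamma^2=0 .$$

This proves (3). Hence in $M$, the probability that $s=1$ given $x=1$ and all other observed variables is $\theta'$, as in $M'$. The two models agree on $Q[V\setminus A_l]$.

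**Step 5: Overlap.** Interventions on $x$ need no check, so let $B\subseteq V\setminus\{x,s\}$. Suppose that $B$ meets $F_j$. Let $O$ be the set of $v\in F_j\setminus\{s\}$ whose path $v,\mathrm{ch}_j(v),\dots,x$ avoids $B$. Then $x\in O\subsetneq F_j\setminus\{s\}$. For each channel $c$ with index $j$, the value $Y_{c,x}$ equals $\sum_{v\in O}R_{c,v}$ plus a constant.

Some bidirected edge joins $O$ to $F_j\setminus(O\cup\{s\})$. Otherwise $O$ would be a union of maximal c-components of $\mathcal G_{[F_j\setminus\{s\}]}$, one of which is $D_j$. Each of these has a bidirected edge to $s$, and $O\setminus\{x\}$ is mapped into $O$ by $\mathrm{ch}_j$. So $O\cup\{s\}$ would be a hedge, contradicting the minimality of $F_j$.

The uniform pad of this edge occurs exactly once in $\Delta_c$. Hence, given $\Omega$, the variables $\Delta_c$ are independent. They are uniform if $B$ meets $F_j$ and zero otherwise.

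Averaging (2) now shows that $P(x=1\mid\Omega)$ is a convex combination of $1/2$ and the numbers $\Pr(\zeta_{I_j}\in Z_j)$ with $B\cap F_j=\emptyset$. All of these exceed $\delta$ and do not depend on $\gamma$. Assumption 1 therefore holds in both models for small $\gamma$.

**Step 6: Positivity.** The pads have full support and $\mathcal G_{[F_j]}$ is a c-component. Hence $(R_{c,v})_{v\in F_j\setminus\{s,x\}}$ takes every value with positive probability. So does $(Y_{c,v})_{v\in F_j\setminus\{s,x\}}$, which is a bijective function of it. The channels use independent pads, so $V\setminus\{x,s\}$ has full support. Next, $0<g<1$. Finally, by Step 4 with $A_l=\emptyset$, the conditional probability that $s=1$ is $\theta'$ or $1/2$. Thus $P(V)>0$. $\blacksquare$

### Proof of Theorem 5

If $A\subseteq A'$, then $H(A')\subseteq H(A)$ and $D(A')\subseteq D(A)$. Hence $N^-(A')\subseteq N^-(A)$. If $H(A)$ is a hedge, then $D(A)$ has a bidirected edge to $s$. So $N^-(A)=\emptyset$ if and only if $A$ is identifying.

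Let $k=C_\varepsilon$ and $\beta=324\,\delta\varepsilon^2<1/4$. Theorem 3 gives $\rho^-(\mathbf A_k)\le\beta$. Draw $j=1+\lfloor\ln m/\ln(1/\beta)\rfloor$ experiments independently from an optimal $\pi$, and let $A$ be their union. The expected size of $N^-(A)$ is at most $m\beta^j<1$. Some outcome of the draw is therefore identifying, and it costs at most $jk$. $\blacksquare$

### Proof of Proposition 6

The vertices are $s$, $x$, the elements $z\in\bigcup_iS_i$, and, for each $i$, vertices $b_i$, $w_i$ and $c_{i,z}$ for $z\in S_i$. The elements have cost 1, and all other vertices have infinite cost. The directed edges are
$$x\to s,\qquad c_{i,z}\to z\to x,\qquad b_i\to w_i\to x.$$
The bidirected edges are $s\leftrightarrow b_i\leftrightarrow x$ and $z\leftrightarrow x$, together with a path from $b_i$ to $w_i$ whose interior vertices are the $c_{i,z}$.

The set $F_i=\{s,x,b_i,w_i\}\cup S_i\cup\{c_{i,z}:z\in S_i\}$ is a hedge. Conversely, a hedge containing $b_i$ contains its only child $w_i$. It then contains the bidirected path, which is the only way to connect $w_i$ to $s$. Finally it contains the only child of each $c_{i,z}$. So it contains $F_i$.

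For every set $A$ of elements, it follows that
$$N^+(A)=N^-(A)=\{b_i:\ S_i\cap A=\emptyset\}.$$
In particular $C^*=\tau$.

Draw $k$ elements independently, with probabilities proportional to an optimal fractional hitting set. They miss a given $S_i$ with probability at most $e^{-k/\tau^*}$. The upper bound on $C_\varepsilon$ now follows from Theorem 3.

Conversely, if $\omega(\mathbf A_k)<1/18$, then $\rho^-(\mathbf A_k)<\delta\le1/4$. For an optimal $\pi$, the weights $\frac43\Pr_\pi(z\in A)$ form a fractional hitting set of total weight at most $4k/3$. $\blacksquare$

### Proof of Corollary 7

Apply the preceding construction to the standard integrality gap example (Vazirani, 2001, Chapter 13). The elements are the non-zero vectors of $\mathbb F_2^\ell$. The sets are $S_u=\{z:\langle u,z\rangle=1\}$ for $u\ne0$.

A set of vectors hits every $S_u$ if and only if it spans $\mathbb F_2^\ell$, so $C^*=\ell$. A uniform element lies in $S_u$ with probability more than $1/2$, so $\rho^+(\mathbf A_k)\le2^{-k}$. Theorem 3 completes the proof. $\blacksquare$

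### Proof of Theorem 9

For $A\subseteq B$, let $P^A$ be the law obtained by setting each $b\in A$ to an independent draw from its observational marginal. For $|A|\le k$, this law is determined by the data. Let $s_{\mathbf 1}$ be the value of the structural function of $s$ at $X=\mathbf 1$. Define the vector
$$p_A=\big(P^A(W=w,\ X=\mathbf 1,\ s=i)\big)_{w,i}.$$

*Extrapolation.* Let $R$ be the vector of exogenous variables in $\mathrm{src}(X'\mid B)$. The indicator of $X'=\mathbf 1$ is a function $g(B,R)$. By condition 1, the natural values of the members of $B$ and the vector $R$ are mutually independent. Also, no member of $B$ descends from another, since the two would then share a private exogenous variable.

The indicators
$$Z_{w,i}=\mathbb 1\{W=w,\ X\setminus X'=\mathbf 1,\ s_{\mathbf 1}=i\}$$
are unaffected by interventions on $B$, and their sum is at most 1. Decompose $g=\sum_{T\subseteq B}g^T$ for each fixed value of $R$. Averaging over the independent draws gives
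$$p_A(w,i)=\mathbb E\Big[Z_{w,i}\sum_{T\cap A=\emptyset}g^T(B,R)\Big],$$
where the expectation is in the model without intervention.

Write $\eta=\eta_k(m)$. Choose a polynomial $u$ of degree at most $k$ in the indicator vector of $T$ such that $|u(T)-\mathbb 1\{T=\emptyset\}|\le\eta$ for all $T$. It can be written as $u(T)=\sum_{|A|\le k}a_A\mathbb 1\{T\cap A=\emptyset\}$. By orthogonality,
$$\Big\|\sum_{|A|\le k}a_Ap_A-p_B\Big\|_1\le\Big\|\sum_T\big(u(T)-\mathbb 1\{T=\emptyset\}\big)g^T\Big\|_2\le\eta\|g\|_2\le\eta .$$
Two models that agree on $\mathbf A$ therefore satisfy $\|p_B-p'_B\|_1\le2\eta$.

*Adjustment.* Under $P^B$, the treatments are a function of $W$, the draws for $B$, and $\mathrm{src}(X\mid B\cup W)$. By condition 2, the last two are jointly independent of $(W,s_{\mathbf 1})$. Hence
$$p_B(w,i)=P(W=w,\ s_{\mathbf 1}=i)\,e(w),$$
where $e(w)$ is an average of probabilities $P(X=\mathbf 1\mid do(B=b,W=w))$. By Assumption 1, $e(w)\ge\delta$. It follows that
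$$\theta=\sum_wP(w)\frac{p_B(w,1)}{p_B(w,0)+p_B(w,1)},\qquad p_B(w,0)+p_B(w,1)\ge\delta P(w).$$

For non-negative numbers with positive denominators,
$$\Big|\frac{a}{a+c}-\frac{a'}{a'+c'}\Big|=\frac{|(a-a')c'-a'(c-c')|}{(a+c)(a'+c')}\le\frac{|a-a'|+|c-c'|}{a+c}.$$
Both models have the same $P(w)$. Summing over $w$ gives $|\theta(M)-\theta(M')|\le\|p_B-p'_B\|_1/\delta\le2\eta/\delta$. $\blacksquare$

### Proof of Theorem 10

Each set $\{s,w,b_j,x_2,x_1\}$ is a hedge. After all the $b_j$ are removed, the c-component of $s$ is $\{s,w\}$, which contains no parent of $s$. Hence $C^*=m$.

Let $B=\{b_1,\dots,b_m\}$ and $W=\{w\}$, so that $X'=\{x_1\}$. The vertices $b_1,\dots,b_m,x_1$ are pairwise unconfounded, the $b_j$ have no parents, and $\mathbf{pa}(x_1)=B$. This gives condition 1 of Definition 8. Condition 2 holds because $w$ has no parents and no bidirected edge joins $\{x_1,x_2\}$ to $\{w,s\}$. The upper bound follows from Theorem 9.

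For the lower bound, write $\eta=\eta_k(m)\in(0,1/2]$. By linear programming duality, there is a function $\psi$ on the subsets of $[m]$ that is orthogonal to all polynomials of degree at most $k$, with $\sum_T|\psi(T)|=1$ and $\psi(\emptyset)=\eta$. Identify $B$ with $[m]$. For $|A|\le k$, the function $\mathbb 1\{T\cap A=\emptyset\}$ has degree at most $k$. Therefore
$$\sum_{T\ne\emptyset,\ T\cap A=\emptyset}-\psi(T)=\eta.\tag{4}$$

The model $M$ uses the following independent uniform signs:

- $U$ on the edge $s\leftrightarrow w$;
- $K_{j,T}$ on $w\leftrightarrow b_j$ and $K'_{j,T}$ on $b_j\leftrightarrow x_2$, for all $j\in T\subseteq[m]$;
- $r$ and $r'$ on $x_1\leftrightarrow x_2$.

The edge $x_1\leftrightarrow x_2$ also carries an independent random set $T_0$ with law $|\psi|$. Let $s=\mathbb 1\{U=1\}$. The variables $w$ and $b_j$ are vectors with coordinates
$$w_T=U\prod_{j\in T}K_{j,T}\quad(T\ne\emptyset),\qquad b_{j,T}=K_{j,T}K'_{j,T}\quad(T\ni j).$$
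If $T_0=\emptyset$, set $(x_1,x_2)=(r,r')$. If $T_0=T\ne\emptyset$, set
$$x_1=r\prod_{j\in T}b_{j,T},\qquad x_2=-\operatorname{sgn}(\psi(T))\;r\,w_T\prod_{j\in T}K'_{j,T}.$$

Intervene on $A\subseteq B$ with $|A|\le k$. The variables $U$, $w$ and $(b_j)_{j\notin A}$ are independent and uniform. Condition on them and on $T_0=T$.

If $T\neq\emptyset$ and $T\cap A=\emptyset$, then $x_1x_2=-\operatorname{sgn}(\psi(T))\,U$. Otherwise $x_1x_2$ is uniform, because it contains either $r'$ or a factor $K'_{j,T}$ with $j\in A$. In all cases $x_1$ is uniform and independent of $x_1x_2$. By (4),
$$P\big(U,x_1,x_2\mid w,\ (b_j)_{j\notin A},\ do(A=a)\big)=\tfrac18(1+\eta\,x_1x_2U).$$

In $M'$, let all variables other than $s$ be independent and uniform, and let $s=1$ with probability $(1+\eta x_1x_2)/2$. The two models agree on $\mathbf A_k$, and both are positive because $\eta<1$. Their effects are $1/2$ and $(1+\eta)/2$.

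Overlap is clear in $M'$. In $M$, consider any intervention on a subset of $B\cup\{w\}$, and let $T_0=T\ne\emptyset$. The product $x_1x_2$ contains an independent uniform factor in every case:

- $K'_{j,T}$, if some $b_j$ with $j\in T$ is intervened on;
- otherwise $K_{j,T}$ for any $j\in T$, if $w$ is intervened on;
- otherwise $U$.

So $P(X=\mathbf 1)=1/4\ge\delta$. If one treatment is also set to 1, the other equals 1 with probability $1/2$.

This proves $\omega(\mathbf A_k)\ge\eta/2$. The estimate of $C_\varepsilon$ follows from (1), using $C_\varepsilon\le m$ when $\varepsilon\delta/2<2^{-m}$. $\blacksquare$

### Proof of Proposition 11

The natural bounds (Manski, 1990) state that
$$P(s=1,x=1)\le\theta\le P(s=1,x=1)+P(x\ne1).$$
They give $\omega(\mathbf A)\le1-\delta$.

Let $A_\cup$ be the union of the members of $\mathbf A$. Since it misses a hedge, there is some $b\in N^-(A_\cup)$. As shown in the proof of Theorem 5, $b\in N^-(A)$ for every $A\in\mathbf A$. Apply Lemma 4 to a single bit $\zeta$ of mean $p\in(\delta,1)$ owned by $b$, with $\varphi(\zeta)=\zeta$, $Z_A=\{1\}$ and $\theta'=1$. This gives $\omega(\mathbf A)\ge1-p$. Now let $p\downarrow\delta$.

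The last claim follows from $\mathbf C(A_\cup)\le\sum_{A\in\mathbf A}\mathbf C(A)$. $\blacksquare$
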